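# SHARP SMOOTHING ERRORS OF LINEARIZED BREGMAN ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Osher and Shen replaced the $\ell_1$ norm in the linearized Bregman iteration for $Au=f$ by its Huber smoothing with parameter $\epsilon$, and showed that the limit moves by $O(\epsilon^{1/2})$. With noisy data the iteration is stopped early, so one needs to know how far the iterates move. This paper determines the worst-case order of this error over all iterations. We assume that the step size stays a fixed fraction below $2/\|AA^T\|$, and that the threshold bounds both $\epsilon$ and the entries of some solution. For matrices with at least $4d$ columns whose singular values lie in $d$ intervals of the form $[\sigma,2\sigma]$, the order is exactly
$$\epsilon^{\theta_d},\qquad \theta_d=\frac{2^{d-2}}{2^d-1}=\frac12,\ \frac13,\ \frac27,\ \frac4{15},\ \dots$$
The constant in the upper bound is independent of $d$ and of the condition number. Hence the exponent $1/4$ holds for all matrices, and no larger exponent does. The lower bound holds for every convex functional with a $1/\epsilon$-Lipschitz gradient, so no other smoothing has a better order than Huber's.

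**AMS subject classifications.** Primary 65K05, 65F22; Secondary 90C25.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be surjective and let $f\in\mathbb R^m$. The linearized Bregman iteration [8, 14] looks for a sparse solution of $Au=f$ using only thresholding and multiplications by $A$ and $A^T$. When $f$ is noisy, it is stopped once the residual reaches the noise level. Its intermediate iterates therefore serve as regularized solutions; see, e.g., [2, 3, 9]. We ask how well these iterates can be reproduced when the $\ell_1$ norm is replaced by a smooth functional.

**1.1. Linearized Bregman Iteration and Its Smoothing.** Let $J$ be a finite convex function, $\mu>0$ a weight and $\delta>0$ a step size. Put $\lambda=\mu\delta$. Starting from $z^0=u^0=0$, the iteration is
$$
\begin{cases}
z^{k+1}=z^k+\delta A^T(f-Au^k),\\
u^{k+1}=T(z^{k+1}),
\end{cases}
\qquad
T(z)=\arg\min_u\Big\{\lambda J(u)+\tfrac12\|u-z\|^2\Big\}.
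\tag{1.1}
$$
This is iteration (1.2) of [3] in the variable $z^k=u^k+\lambda p^k$. We write $u_J^k$ when the functional needs to be shown.

For $J_0(u)=\|u\|_1$, the map $T$ is soft thresholding at level $\lambda$. In [3], Cai, Osher and Shen also used the Huber function, which is the Moreau envelope
$$
J_\epsilon(u)=\min_w\Big\{J_0(w)+\frac1{2\epsilon}\|u-w\|^2\Big\}.
\tag{1.2}
$$
It belongs to the class $\mathcal J_\epsilon$ of convex functions on $\mathbb R^n$ with a $1/\epsilon$-Lipschitz gradient. Equivalently [7, Theorem 2.1.5], the members of this class satisfy
$$
\langle\nabla J(u)-\nabla J(v),u-v\rangle\ge\epsilon\|\nabla J(u)-\nabla J(v)\|^2,
\tag{1.3}
$$
which is the smoothness hypothesis of the convergence theory in [3].

Let $u_0^k$ and $u_\epsilon^k$ be the iterates for $J_0$ and $J_\epsilon$. Their limits $u_0^*$ and $u_\epsilon^*$ minimize $\lambda J(u)+\frac12\|u\|^2$ subject to $Au=f$ for the respective functionals [3, 4, 13]. Theorem 4.3 of [3] states that
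$$
\|u_\epsilon^*-u_0^*\|\le\sqrt{\lambda n\epsilon}
\tag{1.4}
$$
for every $A$ and $f$. It is further argued in [3] that the two iterations can be identified numerically for small $\epsilon$. This is supported there by experiments with partial cosine transforms, including runs that are stopped early. The natural way to make the identification precise would be to extend (1.4) from the limits to all iterates.

**1.2. Smoothing Error of the Iterates.** We show that such an extension fails in general, and we find the estimate that replaces it. Call $A$ *$(d,K)$-clustered* if its singular values are covered by $d$ intervals of the form $[\sigma,K\sigma]$, where $\sigma>0$ and $K\ge1$. A matrix with orthonormal rows is $(1,1)$-clustered. Every surjective matrix with $m$ rows is $(m,1)$-clustered.

Fix $\mu$, $\delta$, $n$ and $0<\rho\le1$. Let $\mathcal P_d$ be the set of pairs $(A,f)$ such that $A$ is surjective and $(d,2)$-clustered, has $n$ columns and fewer than $n$ rows, and
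$$
\delta\|AA^T\|\le2-\rho,\qquad f=A\bar u\ \text{ for some }\bar u\text{ with }\|\bar u\|_\infty\le\lambda .
\tag{1.5}
$$
The last condition includes the range $\lambda\ge10\|\bar u\|_\infty$ recommended in [6]. Define
$$
\mathcal E_d(J)=\sup_{(A,f)\in\mathcal P_d}\ \sup_{k\ge0}\ \frac{\|u_J^k-u_0^k\|}{\lambda\sqrt n},
\qquad
\theta_d=\frac{2^{d-2}}{2^d-1}.
$$
Our main result (Theorem 4.5) is that, for $n\ge4d$ and $0<\epsilon\le\lambda$,
$$
400^{-d}\Big(\frac\epsilon\lambda\Big)^{\theta_d}
\le\inf_{J\in\mathcal J_\epsilon}\mathcal E_d(J)
\le\mathcal E_d(J_\epsilon)
\le C\Big(\frac\epsilon\lambda\Big)^{\theta_d},
\tag{1.6}
$$
where $C$ depends only on $\rho$.

Thus, under (1.5), the order in (1.4) does hold along the whole iteration for matrices with orthonormal rows, such as those tested in [3]. It already fails for general systems of two equations, where the exponent is $1/3$. For $m\ge2$ equations and $n\ge4m$, the exponent is exactly $\theta_m$. However badly $A$ is conditioned, the exponent never falls below $1/4$.

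Three further results complete the picture.

- The upper bound holds for any nonnegative Lipschitz convex functional vanishing at the origin, such as the nuclear norm or the discrete total variation (Theorem 3.3).
- Estimate (1.4) is itself sharp up to an absolute constant, and no functional in $\mathcal J_\epsilon$ improves its order (Theorem 4.2).
- The loss for $d\ge2$ cannot be repaired by stopping the Huber iteration at a different time. A single unsmoothed iterate can be at distance of order $\epsilon^{\theta_d}$ from every Huber iterate (Theorem 4.6).

These are worst-case statements. The examples for $d\ge2$ are ill conditioned, as the case $d=1$ shows they must be. We have not optimized the factor $400^{-d}$.

**1.3. Earlier Work.** Convergence of the unsmoothed iteration was proved in [4]. Yin [13] identified it with gradient descent on a dual problem, and we use this viewpoint throughout. Lai and Yin [6] proved global linear convergence, at a rate that depends on $A$ and on the nonzero entries of the solution. These results concern the approach to the limit.

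For finite $k$, the usual stability argument rests on the nonexpansiveness of a gradient step; see, e.g., [11]. Here it gives $\|u_\epsilon^k-u_0^k\|=O(k\sqrt n\,\epsilon)$, which is uninformative once $k$ reaches $\lambda/\epsilon$. Devolder, Glineur and Nesterov [5] showed that oracle errors do not accumulate in the objective value of the averaged gradient method. Our preliminary Lemma 2.2 is of these two kinds. Vansover-Hager, Schliserman, Schlisselberg and Koren [12] recently showed that mirror descent can be exponentially sensitive to its initial point. Iteration (1.1) is mirror descent for least squares, but we perturb the mirror map and keep the initial point fixed. Samakhoana and Grimmer [10] characterized the optimal smoothings of sublinear functions when the error is measured in function values. In (1.6) the error is measured on the output of the algorithm.

We know of no earlier estimate of the smoothing error that is uniform in both $k$ and $A$, nor of a corresponding lower bound. The proof of Lemma 3.1 adapts a standard potential function for gradient descent [1]. The comparison of two right hand sides in Section 4 follows the familiar two-point method for minimax lower bounds.

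**1.4. Organization.** Section 2 puts the iteration in dual form and bounds the smoothing error in mean square. Section 3 bounds how quickly the iterates can move and deduces the upper bound. Section 4 constructs the examples and proves the lower bounds.

## 2. Linearized Bregman Iteration

In this section we reformulate (1.1) and derive the estimates that do not depend on how the singular values are distributed. The letter $C$ denotes constants depending only on $\rho$.

**2.1. Reformulation.** Let $B=\sqrt\delta A$ and let $\bar u$ be any solution of $A\bar u=f$. With $y^0=0$, iteration (1.1) becomes
$$
z^k=B^Ty^k,\qquad y^{k+1}=y^k+r^k,\qquad r^k=B(\bar u-u^k).
\tag{2.1}
$$
Let $\phi$ be the convex conjugate of $\lambda J+\frac12\|\cdot\|^2$. Then $T=\nabla\phi$ is $1$-Lipschitz. By [7, Theorem 2.1.5],
$$
\tfrac12\|T(z')-T(z)\|^2\le\phi(z')-\phi(z)-\langle T(z),z'-z\rangle\le\tfrac12\|z'-z\|^2
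\tag{2.2}
$$
and
$$
\langle T(z')-T(z),z'-z\rangle\ge\|T(z')-T(z)\|^2.
\tag{2.3}
$$
In particular, $I-T$ is nonexpansive.

We shall also use a scale invariance. For $s>0$, divide $\bar u$, $\lambda$ and $\epsilon$ by $s$, and replace $J$ by $J(s\,\cdot)/s$. Then all iterates are divided by $s$. This operation preserves the $\ell_1$ norm, the Lipschitz constant of $J$, and relations (1.2) and (1.3).

In the rest of this section and in Section 3, we assume that
$$
\|B\|^2\le2-\rho,\qquad J\text{ is convex and }\ell\text{-Lipschitz},\qquad J\ge J(0)=0,
\tag{2.4}
$$
where $\ell>0$. We put $M=\|\bar u\|+\lambda\ell$. Under (2.4), we have $\phi\ge\phi(0)=0$ and $T(0)=0$.

**LEMMA 2.1.** *Under (2.4), for all $k\ge0$,*
$$
\|z^k\|\le2M,\qquad
\|r^{k+1}\|^2\le\|r^k\|^2-\rho\|u^{k+1}-u^k\|^2,\qquad
\|r^k\|^2\le\frac{4M^2}{\rho(k+1)}.
$$

*Proof.* Let $\psi(z)=\phi(z)-\langle\bar u,z\rangle$. By (2.2),
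$$
\psi(z^{k+1})\le\psi(z^k)-\|r^k\|^2+\tfrac12\|B^Tr^k\|^2\le\psi(z^k)-\tfrac\rho2\|r^k\|^2.
\tag{2.5}
$$
Hence $\psi(z^k)\le0$. Testing the supremum that defines $\phi(z)$ with $u=z$ gives $\psi(z)\ge\frac12\|z\|^2-M\|z\|$. This proves the first inequality.

Put $h=u^{k+1}-u^k$. Then $r^{k+1}=r^k-Bh$, and (2.3) gives $\langle B^Tr^k,h\rangle\ge\|h\|^2$. Expanding $\|r^k-Bh\|^2$ proves the second inequality.

Finally, (2.5) yields
$$
\tfrac\rho2\sum_{i\le k}\|r^i\|^2\le-\psi(z^{k+1})\le\langle\bar u,z^{k+1}\rangle\le2M^2.
$$
Since $\|r^i\|$ is nonincreasing, the third inequality follows. $\square$

**2.2. Mean Square Error.** Let $J_0$ be any functional satisfying (2.4), and define $J_\epsilon$ by (1.2). Then $J_\epsilon$ satisfies (2.4) with the same $\ell$. The corresponding maps obey
$$
\|T_\epsilon(z)-T_0(z)\|\le\ell\epsilon\qquad\text{for all }z.
\tag{2.6}
$$
To see this, let $u=T_\epsilon(z)$ and $p=\nabla J_\epsilon(u)$. Then $z=u+\lambda p$ and $p\in\partial J_0(u-\epsilon p)$. It follows that $\|p\|\le\ell$ and $T_0(z-\epsilon p)=u-\epsilon p$. Therefore
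$$
T_\epsilon(z)-T_0(z)=(I-T_0)(z)-(I-T_0)(z-\epsilon p),
$$
and (2.6) holds because $I-T_0$ is nonexpansive.

**LEMMA 2.2.** *Let $M=1$, $\gamma=\ell\epsilon$, $k\ge1$ and $\Gamma=\min\{1,k\|B\|^2\gamma\}$. Then*
$$
\|u_\epsilon^k-u_0^k\|\le4\Gamma+\gamma,\qquad
\sum_{i=1}^k\|u_\epsilon^i-u_0^i\|^2\le\frac{k\gamma(24\Gamma+2\gamma)}\rho .
$$

*Proof.* Let $\Delta$ denote the difference between the smoothed and unsmoothed sequences. Put $g^i=T_0(z_\epsilon^i)-T_0(z_0^i)$. Then
$$
\Delta y^{i+1}=\Delta y^i-B\Delta u^i,\qquad \|\Delta u^i-g^i\|\le\gamma,\qquad \|g^i\|\le\|\Delta z^i\|.
$$
By (2.3), $\|\Delta y^i-Bg^i\|\le\|\Delta y^i\|$. Hence $\|\Delta y^i\|\le i\|B\|\gamma$. Together with Lemma 2.1, this gives $\|\Delta z^i\|\le4\Gamma$ for $i\le k$, and the first assertion follows.

Next, (2.3) gives
$$
\langle\Delta z^i,\Delta u^i\rangle\ge\|g^i\|^2-\gamma\|\Delta z^i\|
\ge\|\Delta u^i\|^2-3\gamma\|\Delta z^i\|-\gamma^2.
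$$
Consequently,
$$
\|\Delta y^{i+1}\|^2\le\|\Delta y^i\|^2-\rho\|\Delta u^i\|^2+24\gamma\Gamma+2\gamma^2 .
$$
Sum this over $1\le i\le k$ and use $\Delta y^1=0$. $\square$

Thus the exponent $1/2$ survives in root mean square for every matrix. A larger error can occur only during a short range of iterations, over which one of the two sequences must move quickly.

## 3. Analysis of the Smoothing Error

We first bound how quickly a single sequence can move. We then combine this bound with Lemma 2.2.

**3.1. Regularity of the Iterates.** Split the residual into two spectral parts. The next lemma shows that the part belonging to large singular values is small unless the other part drives it.

**LEMMA 3.1.** *Assume (2.4) and $M=1$. Let $Q$ be the orthogonal projection onto the span of some left singular vectors of $B$ whose singular values are at least $\sigma>0$. Put $\xi^i=B^T(I-Q)r^i$. There is a constant $C_0\ge1$, depending only on $\rho$, with the following properties.*

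*(i) If $1\le N\le k$ is an integer and $\|\xi^i\|\le S$ for $k-N\le i<k$, then*
$$
\|u^k-u^{k-N}\|\le C_0\big(\sqrt N\,\|Qr^{k-N}\|+NS\big).
$$

*(ii) If $0<t\le k$ is real, $S\ge0$, and $\|\xi^i\|\le S$ for all integers $k-t\le i<k$, then*
$$
\|Qr^k\|\le C_0\Big(\frac1{\sigma t}+\sqrt t\,S\Big).
$$

*Proof.* Let $P$ project onto the corresponding right singular vectors, so that $QB=BP$. Put $g^i=Qr^i$. Then
$$
P(z^{i+1}-z^i)=B^Tg^i,\qquad (I-P)(z^{i+1}-z^i)=\xi^i .
$$
Since $Pz^i=B^TQy^i$, Lemma 2.1 gives
$$
\|Qy^i\|\le2/\sigma,\qquad\|g^i\|\le4/\sigma\qquad\text{for all }i.
\tag{3.1}
$$
This proves (ii) when $t<1$. For $t\ge1$ we have $t/2\le\lfloor t\rfloor\le t$, so it suffices to treat integers $t=N$. We relabel the indices $k-N,\dots,k$ as $0,\dots,N$.

Let $h^i=u^{i+1}-u^i$. Then $g^{i+1}=g^i-QBh^i$, and (2.3) gives $\langle B^Tg^i+\xi^i,h^i\rangle\ge\|h^i\|^2$. Hence
$$
\|g^{i+1}\|^2\le\|g^i\|^2-\rho\|h^i\|^2+2S\|h^i\|
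\le\|g^i\|^2-\frac\rho2\|h^i\|^2+\frac{2S^2}\rho .
\tag{3.2}
$$
Summing (3.2) and using $\|u^N-u^0\|^2\le N\sum_{i<N}\|h^i\|^2$ proves (i).

To prove (ii), define
$$
\hat u=P\bar u+(I-P)u^N,\qquad b_i=\|u^i-u^N\|,\qquad X^i=Q(y^i-y^N),
$$
$$
\Psi_i=\phi(z^i)-\phi(z^N)-\langle\hat u,z^i-z^N\rangle .
$$
The choice of $\hat u$ ensures that $QB(u^i-\hat u)=-g^i$ and $\|(I-P)(u^i-\hat u)\|\le b_i$. The right inequality in (2.2) therefore gives
$$
\Psi_{i+1}-\Psi_i
\le\langle u^i-\hat u,B^Tg^i+\xi^i\rangle+\tfrac12\|B^Tg^i\|^2+\tfrac12\|\xi^i\|^2
\le-\tfrac\rho2\|g^i\|^2+Sb_i+\tfrac12S^2.
\tag{3.3}
$$
The left inequality in (2.2) gives $\Psi_i\le\langle u^i-\hat u,z^i-z^N\rangle-\frac12b_i^2$. Here $P(z^i-z^N)=B^TX^i$ and $\|(I-P)(z^i-z^N)\|\le(N-i)S$. Thus
$$
\Psi_i+\langle g^i,X^i\rangle\le(N-i)Sb_i-\tfrac12b_i^2 .
\tag{3.4}
$$

Consider $V_i=(i+1/\rho)\Psi_i+\frac12\|X^i\|^2$, and put $N'=N+1+1/\rho\le3N/\rho$. Since $X^{i+1}=X^i+g^i$, inequalities (3.3) and (3.4) imply
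$$
\begin{aligned}
V_{i+1}-V_i
&=(i+1+1/\rho)(\Psi_{i+1}-\Psi_i)+\Psi_i+\langle g^i,X^i\rangle+\tfrac12\|g^i\|^2\\
&\le-\tfrac\rho2(i+1)\|g^i\|^2+N'Sb_i-\tfrac12b_i^2+\tfrac12N'S^2\\
&\le-\tfrac\rho2(i+1)\|g^i\|^2+(N'S)^2 .
\end{aligned}
$$
We have $V_N=0$. By (3.1) and (3.4), we also have $V_0\le C(\sigma^{-2}+N^2S^2)$. Summation yields
$$
\sum_{i<N}(i+1)\|g^i\|^2\le C(\sigma^{-2}+N^3S^2).
$$
On the other hand, (3.2) gives $\|g^N\|^2\le\|g^i\|^2+2NS^2/\rho$ for each $i<N$. Averaging these inequalities with weights $i+1$, we obtain
$$
\|g^N\|^2\le C\big((\sigma N)^{-2}+NS^2\big).\qquad\square
$$

We now apply the lemma to one cluster after another. Each cluster essentially squares the relative time scale on which motion is possible. This is the source of the powers of two in $\theta_d$.

**PROPOSITION 3.2.** *Assume (2.4) and $M=1$, and let $B$ be $(d,K)$-clustered. Let $0<x\le1$, and let the integers $k\ge1$ and $N\ge0$ satisfy*
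$$
k\|B\|^2\ge x^{1-2^d},\qquad N\le\tfrac12\,x^{2^{d-1}-1}k .
\tag{3.5}
$$
*Then $\|u^k-u^{k-N}\|\le CK\sqrt{xN/k}$.*

*Proof.* We may assume $N\ge1$. Write $\omega=\|u^k-u^{k-N}\|$. Since $N\le k/2$, Lemma 2.1 gives
$$
\omega^2\le\frac N\rho\|r^{k-N}\|^2\le\frac{8N}{\rho^2k}.
$$
This suffices when $x\ge1/2$, so assume $x<1/2$.

Let $[\sigma_j,K\sigma_j]$, with $\sigma_1\le\dots\le\sigma_d$, cover the singular values. Assign each singular value to one interval containing it. Let $Q_j$ project onto the left singular vectors assigned to the intervals $j,\dots,d$. Define
$$
t_j=\tfrac14\,k\,x^{2^{j-1}-1},\qquad 1\le j\le d.
$$
Then $t_1=k/4$, $t_{j+1}=4xt_j^2/k\le t_j/2$, and $N\le2t_j$ for all $j$.

Let $I_j$ be the set of integers in $[t_1+\dots+t_j,\,k]$, with $I_0=\{0,\dots,k\}$. Each $I_j$ contains all integers in $[k/2,k]$. Put
$$
R_j=\max_{i\in I_j}\|Q_jr^i\|,\qquad S_j=\max_{i\in I_{j-1}}\|B^T(I-Q_j)r^i\|.
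$$
Since $Q_1=I$ and $\|B^T(Q_j-Q_{j+1})r\|\le K\sigma_j\|Q_jr\|$, we have
$$
S_1=0,\qquad S_{j+1}\le S_j+K\sigma_jR_j .
\tag{3.6}
$$
Lemma 3.1 gives
$$
\omega\le C_0\sqrt N\big(R_j+\sqrt{2t_j}\,S_j\big),\qquad
R_j\le\frac{C_0}{\sigma_jt_j}+C_0\sqrt{t_j}\,S_j .
\tag{3.7}
$$

Set $w=16C_0^2K\sqrt{x/k}$, and suppose that $\omega>2C_0w\sqrt N$. We show by induction on $j$ that
$$
C_0\sqrt{t_j}\,S_j\le\frac w2,\qquad R_j\ge w,\qquad\sigma_jR_j\le\frac{2C_0}{t_j}.
\tag{3.8}
$$
For each $j$, the first of these inequalities implies the second by the left part of (3.7). The first two then imply the third by the right part of (3.7). The first inequality holds for $j=1$. If (3.8) holds up to some $j<d$, then (3.6) gives
$$
S_{j+1}\le2C_0K\sum_{l\le j}\frac1{t_l}\le\frac{4C_0K}{t_j}.
$$
As $\sqrt{t_{j+1}}=2t_j\sqrt{x/k}$, we get $C_0\sqrt{t_{j+1}}\,S_{j+1}\le w/2$. This completes the induction.

Taking $j=d$ in (3.8), we find
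$$
\|B\|\le K\sigma_d\le\frac{2C_0K}{wt_d}=\frac1{2C_0}\,k^{-1/2}x^{(1-2^d)/2},
$$
which contradicts (3.5). Therefore $\omega\le2C_0w\sqrt N$. $\square$

**3.2. Upper Bound.** We can now pass from the mean square error to the error at every iteration.

**THEOREM 3.3.** *Let $J_0$ be convex and $\ell$-Lipschitz with $J_0\ge J_0(0)=0$, and let $J_\epsilon$ be its envelope (1.2). Let $A$ be surjective and $(d,K)$-clustered, with $\delta\|AA^T\|\le2-\rho$. Let $f=A\bar u$ and $M=\|\bar u\|+\lambda\ell$. If $\ell\epsilon\le M$, then*
$$
\sup_k\|u_\epsilon^k-u_0^k\|\le CKM\Big(\frac{\ell\epsilon}M\Big)^{\theta_d},
$$
*where $C$ depends only on $\rho$. In particular, without any clustering assumption, the left side is at most $CM^{3/4}(\ell\epsilon)^{1/4}$.*

*Proof.* Scale so that $M=1$. Fix $k\ge1$, and take $\gamma\le1$ and $\Gamma$ as in Lemma 2.2. If $\Gamma\le\gamma$, that lemma bounds the error by $5\gamma\le5\gamma^{\theta_d}$.

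Suppose that $\Gamma>\gamma$. Put
$$
x=(\gamma/\Gamma)^{1/(2^d-1)},\qquad\tau=\tfrac12\,\Gamma x^{2^{d-1}-1}.
$$
There are more than $\tau k$ integers $N$ with $0\le N\le\tau k$, and each has $k-N\ge1$. By Lemma 2.2, one of them satisfies
$$
\|u_\epsilon^{k-N}-u_0^{k-N}\|^2\le\frac{26\gamma\Gamma}{\rho\tau}=\frac{104}\rho\,x\tau .
$$
We have $\Gamma\le1$ and $k\|B\|^2\ge\Gamma/\gamma=x^{1-2^d}$, so (3.5) holds. By Proposition 3.2, each of the two sequences moves by at most $CK\sqrt{x\tau}$ between the indices $k-N$ and $k$. Hence
$$
\|u_\epsilon^k-u_0^k\|^2\le CK^2\,\Gamma x^{2^{d-1}}
=CK^2\,\Gamma^{1-2\theta_d}\gamma^{2\theta_d}\le CK^2\gamma^{2\theta_d},
$$
because $\theta_d\le1/2$. For the last assertion, take $d=m$ and $K=1$, and use $\theta_m>1/4$. $\square$

## 4. Lower Bounds for $J_0(u)=\|u\|_1$

From now on $J_0$ is the $\ell_1$ norm. We construct two nearby right hand sides whose unsmoothed iterates separate, and show that no functional in $\mathcal J_\epsilon$ can follow both. By the scale invariance of Section 2.1, all proofs may be carried out with $\lambda=1$ and $0<\epsilon\le1$. We specify $B$, and $A=B/\sqrt\delta$ is understood.

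**4.1. Perturbation of the Data.** Smoothness limits the response of the iteration to a change in $f$.

**LEMMA 4.1.** *Let $\lambda=1$, $0<\epsilon\le1$, $J\in\mathcal J_\epsilon$ and $\|B\|\le1$. Run (2.1) with $\bar u$ and with $\bar u+v$, and let $\Delta$ denote the difference between the two runs. Then*
$$
\|\Delta y^k\|^2+\sum_{i<k}\|\Delta u^i\|^2\le\frac{2k}\epsilon\|v\|^2 .
$$

*Proof.* Put $p^i=\Delta z^i-\Delta u^i$. For $i\ge1$ this is the difference of the gradients of $J$ at the two iterates, and $p^0=0$. By (1.3), $\langle p^i,\Delta u^i\rangle\ge\epsilon\|p^i\|^2$. Since $\Delta y^{i+1}=\Delta y^i+B(v-\Delta u^i)$,
$$
\begin{aligned}
\|\Delta y^{i+1}\|^2-\|\Delta y^i\|^2
&\le2\langle\Delta u^i+p^i,v-\Delta u^i\rangle+\|v-\Delta u^i\|^2\\
&=\|v\|^2-\|\Delta u^i\|^2+2\langle p^i,v-\Delta u^i\rangle\\
&\le\Big(1+\frac1{2\epsilon}\Big)\|v\|^2-\|\Delta u^i\|^2 .
\end{aligned}
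$$
Summation proves the lemma. $\square$

Our examples start from a matrix $B_0$ with a small number $n_0$ of columns. To obtain $n$ columns, let $q=\lfloor n/n_0\rfloor$, and let $E:\mathbb R^{n_0}\to\mathbb R^n$ repeat a vector $q$ times and append zeros. Put
$$
B=q^{-1/2}B_0E^T .
\tag{4.1}
$$
Then $BB^T=B_0B_0^T$ and $B^TBE=EB_0^TB_0$. Hence the unsmoothed iterates for $(B,E\bar u)$ are the images under $E$ of those for $(B_0,\bar u)$, and distances are multiplied by $\sqrt q$. The same holds for $J(u)=\sum_iF(u(i))$ with $F'(0)=0$.

**4.2. Limits.** We first settle the case $d=1$. The same example shows that (1.4) is sharp.

**THEOREM 4.2.** *Let $n\ge3$ and $0<\epsilon\le\lambda$. There are a matrix $A\in\mathbb R^{2\times n}$ with $\delta AA^T=\frac12I$ and two right hand sides satisfying (1.5) with the following property. For every $J\in\mathcal J_\epsilon$, at least one of them gives*
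$$
\limsup_{k\to\infty}\|u_J^k-u_0^k\|\ge\tfrac1{26}\sqrt{\lambda n\epsilon}.
$$

*Proof.* Put $a=\sqrt\epsilon/2$. Choose $B_0\in\mathbb R^{2\times3}$ with $B_0B_0^T=\frac12I$ and kernel spanned by $\nu=(1,-1,a)$. Let
$$
\bar u=\big(\tfrac12,\tfrac12,0\big),\qquad
\bar u'=\big(\tfrac12,\tfrac12,-\tfrac{a^2}2\big),\qquad
w=\bar u'+\tfrac a2\nu=\big(\tfrac{1+a}2,\tfrac{1-a}2,0\big).
$$
The function $H(u)=\|u\|_1+\frac12\|u\|^2$ has the subgradient $(\frac32,\frac32,0)$ at $\bar u$ and the subgradient $(\frac{3+a}2,\frac{3-a}2,-1)$ at $w$. Both are orthogonal to $\nu$. So $\bar u$ minimizes $H$ on $\bar u+\mathbb R\nu$, and $w$ minimizes $H$ on $\bar u'+\mathbb R\nu$.

For surjective $A$ and $0<\delta\|AA^T\|<1$, the unsmoothed iteration converges to the minimizer of $H$ subject to $Au=f$ [4]. After the extension (4.1), the two unsmoothed limits are therefore at distance $a\sqrt{q/2}$.

For the two runs with $J$, Lemma 4.1 gives
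$$
\liminf_{k\to\infty}\|\Delta u^k\|\le\sqrt{\frac{2q}\epsilon}\,\frac{a^2}2=\frac12\,a\sqrt{q/2}.
$$
By the triangle inequality, one of the two runs has $\limsup_k\|u_J^k-u_0^k\|\ge\frac14a\sqrt{q/2}$. Since $q=\lfloor n/3\rfloor\ge n/5$ and $8\sqrt{10}<26$, the theorem follows. $\square$

**4.3. A Cascade.** For $d\ge2$ we construct a chain of coordinates that cross the threshold in turn, each faster than the one before. The last coordinate stays inactive during the relevant period. It accumulates a very small perturbation of the data, and this delays the crossing of its neighbor.

Let $0<x\le1$, and define
$$
N_j=x^{2^j-2^d}\quad(0\le j\le d),\qquad
\eta_j=N_j/N_{j-1}=x^{2^{j-1}}\quad(1\le j\le d).
$$
Thus $N_0\ge\dots\ge N_d=1$. Let $L$ be the $d\times d$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it, and let $D=\operatorname{diag}(N_1^{-1/2},\dots,N_d^{-1/2})$. Put
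$$
G=\tfrac14DLD,\qquad B_0=G^{1/2},\qquad\bar u(j)=\eta_j\Big(1-\frac j{d+1}\Big).
\tag{4.2}
$$
The matrix $G$ is positive definite, $G_{jj}=1/(2N_j)$, and $\frac12\le\|G\|\le1$.

The ratio $\eta_j/\sqrt{N_j}$ does not depend on $j$. Therefore, if $u(j)=\eta_jU(j)$, then $(Gu)(j)=(LU)(j)/(4N_{j-1})$. In particular, with $e_j$ denoting the coordinate vectors,
$$
G\bar u=\frac{e_1}{4N_0}.
\tag{4.3}
$$
Write $u^i(j)=\eta_jU^i(j)$, and set $U^i(0)=1$ and $U^i(d+1)=0$. The iteration for $(B_0,\bar u)$ reads
$$
z^{i+1}(j)-z^i(j)=\frac{U^i(j-1)-2U^i(j)+U^i(j+1)}{4N_{j-1}},\qquad1\le j\le d.
\tag{4.4}
$$

Soft thresholding acts on each coordinate by a nondecreasing $1$-Lipschitz function. Moreover, $G_{jj}\le1$ and $G_{jl}\le0$ for $j\ne l$. Hence the map $\Phi(z)=z+G(\bar u-T(z))$ preserves the coordinatewise order. By (4.3), $\Phi(0)\ge0$. The vector $\bar u+(1,\dots,1)$ is a nonnegative fixed point of $\Phi$. It follows that
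$$
0\le z^i\le z^{i+1},\qquad0\le u^i\le u^{i+1}\le\bar u .
\tag{4.5}
$$

**LEMMA 4.3.** *Put $\kappa=16^{1-d}$ and $\eta=\eta_{d-1}$, and let $u^i$ be the unsmoothed iterates for $(B_0,\bar u)$ with $\lambda=1$. There is an integer $k_*>4N_0$ with $u^{k_*}(d)=0$ and $u^{k_*}\ne u^{k_*-1}$ for which the following holds. Let $u'^{\,i}$ be the unsmoothed iterates for*
$$
\bar u'=\bar u+e_d/k_* .
$$
*Then there is a set $W\subset\{1,\dots,k_*\}$ with $k_*\in W$ and $|W|\ge\kappa\eta^{-2}$ such that*
$$
u^i(d-1)-u'^{\,i}(d-1)\ge\tfrac12\kappa\eta\qquad\text{for all }i\in W.
\tag{4.6}
$$

*Proof.* Let $\kappa_j=16^{-j}$, and let $k_j$ be the first index with $U^{k_j}(j)\ge\kappa_j$. Thus $k_0=0$. We prove the following statements for $1\le j\le d-1$.

(a) We have $k_{j-1}<k_j<\infty$.

(b) At most $2N_j$ indices $i<k_j$ have $U^i(j)>0$. In particular, $\sum_{i<k_j}U^i(j)\le2\kappa_jN_j$.

(c) We have $z^i(l)\le\frac12$ for all $l>j$ and $i\le k_j$.

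Statement (c) is trivial for $j=0$. Assume it for $j-1$. Then $U^i(j)=0$ for $i\le k_{j-1}$, so $k_j>k_{j-1}$. For $k_{j-1}\le i<k_j$, (4.4) and (4.5) give
$$
z^{i+1}(j)-z^i(j)\ge\frac{\kappa_{j-1}-2\kappa_j}{4N_{j-1}}\ge\frac{\kappa_j}{N_{j-1}} .
$$
This proves (a). If in addition $U^i(j)>0$, then $U^{i+1}(j)-U^i(j)\ge\kappa_j/N_j$. So there are at most $N_j+1\le2N_j$ such indices, which proves (b).

As long as $U(l)=0$ for all $l>j$ and $i\le k_j$, the coordinates $z^i(l)$ with $l\ge j+2$ remain zero, and
$$
z^i(j+1)=\frac1{4N_j}\sum_{t<i}U^t(j)\le\frac{\kappa_j}2 .
$$
Thus none of these coordinates reaches the threshold, and (c) follows by induction on $i$.

Now put $k_*=k_{d-1}$, $N=N_{d-1}=\eta^{-2}$ and
$$
W=\{i\le k_*:\ U^i(d-1)\ge\kappa/2\}.
$$
The definition of $k_*$ gives $k_*\in W$ and $u^{k_*}\ne u^{k_*-1}$. Statement (c) gives $u^{k_*}(d)=0$. By (4.4) and (4.5), $U^i(d-1)$ increases by at most $1/(2N)$ in one step. Hence $|W|\ge\kappa N$.

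By (4.3), $u^i=0$ for $i\le4N_0$, so every $i\in W$ exceeds $4N_0$. By (b), every $i\in W$ also satisfies $k_*-i\le2N\le2N_0$. Therefore
$$
k_*>4N_0,\qquad i\ge k_*/2\quad\text{for }i\in W.
\tag{4.7}
$$

We turn to the perturbed run. Put $\alpha=1/k_*$. Its iteration map is $\Phi'=\Phi+\alpha Ge_d$, where
$$
Ge_d=\tfrac12e_d-\tfrac\eta4e_{d-1}.
$$
For $i\le k_*$, consider $\check z^i=i\alpha Ge_d$ and $\hat z^i=z^i+\frac12i\alpha e_d$. We have $T(\check z^i)=0$ and, by (c), $T(\hat z^i)=u^i$. Hence $\Phi'(\check z^i)\ge\check z^{i+1}$ and $\Phi'(\hat z^i)\le\hat z^{i+1}$ for $i<k_*$. Since $\Phi'$ preserves order, $\check z^i\le z'^{\,i}\le\hat z^i$. Thus
$$
0\le u'^{\,i}\le u^i\qquad\text{for }i\le k_*.
$$

Let $\zeta_i=z^i(d-1)-z'^{\,i}(d-1)$. The last inequalities and the signs of the entries of $G$ imply
$$
\zeta_{i+1}-\zeta_i\ge\frac{\alpha\eta}4-\frac{u^i(d-1)}{2N}.
$$
Summing and using (b) and (4.7), we obtain $\zeta_i\ge\eta/8-\kappa\eta\ge\kappa\eta$ for $i\in W$. The left side of (4.6) equals $\zeta_i$ if $u'^{\,i}(d-1)>0$. Otherwise it equals $u^i(d-1)$, which is at least $\kappa\eta/2$. $\square$

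**4.4. Iterates.** We choose $x$ so that the cascade takes long enough for any smooth iteration to forget most of the perturbation:
$$
N_0=\frac{16}{\kappa^3\epsilon},\qquad\text{that is,}\qquad
x=\Big(\frac{\kappa^3\epsilon}{16}\Big)^{1/(2^d-1)}.
\tag{4.8}
$$
Since $\theta_d\le1/3$ for $d\ge2$, this gives
$$
\eta=x^{2^{d-2}}=\Big(\frac{\kappa^3\epsilon}{16}\Big)^{\theta_d}\ge\frac\kappa3\,\epsilon^{\theta_d}.
$$
Consequently, whenever $q\ge n/(4d)$,
$$
\frac{\kappa\eta\sqrt q}8\ge\frac{\kappa^2}{48\sqrt d}\sqrt n\,\epsilon^{\theta_d}\ge400^{-d}\sqrt n\,\epsilon^{\theta_d}.
\tag{4.9}
$$
Note also that $\|\bar u\|_\infty\le1$ and $\|\bar u'\|_\infty\le1$.

**THEOREM 4.4.** *Let $d\ge2$, $n\ge4d$ and $0<\epsilon\le\lambda$. There are a surjective $A\in\mathbb R^{d\times n}$ with $\frac12\le\delta\|AA^T\|\le1$ and two right hand sides satisfying (1.5) with the following property. For every $J\in\mathcal J_\epsilon$, at least one of them gives*
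$$
\sup_k\|u_J^k-u_0^k\|\ge400^{-d}\lambda\sqrt n\,(\epsilon/\lambda)^{\theta_d}.
$$

*Proof.* Take (4.2) with the choice (4.8), extend it by (4.1), and use the signals $E\bar u$ and $E\bar u'$. By Lemma 4.1, the two runs with $J$ satisfy
$$
\sum_{i\le k_*}\|\Delta u^i\|^2\le\frac{2(k_*+1)q}{\epsilon k_*^2}\le\frac q{\epsilon N_0}=\frac{q\kappa^3}{16}.
$$
Since $|W|\ge\kappa\eta^{-2}$, some $i\in W$ has $\|\Delta u^i\|\le\kappa\eta\sqrt q/4$. By (4.6), the two unsmoothed iterates with this index are at distance at least $\kappa\eta\sqrt q/2$. So one of the two runs has error at least $\kappa\eta\sqrt q/8$, and (4.9) completes the proof. $\square$

The matrix and both right hand sides are chosen before $J$. The lower bound therefore holds even if the smoothing is designed for the given matrix. Collecting the upper and lower bounds gives the main result.

**THEOREM 4.5.** *Let $d\ge1$, $n\ge4d$ and $0<\epsilon\le\lambda$. Then (1.6) holds with a constant $C$ depending only on $\rho$.*

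*Proof.* The first inequality follows from Theorem 4.2 for $d=1$ and from Theorem 4.4 for $d\ge2$. The second holds because $J_\epsilon\in\mathcal J_\epsilon$. The third is Theorem 3.3 with $K=2$, $\ell=\sqrt n$ and $\lambda\sqrt n\le M\le2\lambda\sqrt n$. $\square$

Few equations are needed to come close to the exponent $1/4$. If $d=\lceil\log_2\log_2(4\lambda/\epsilon)\rceil$, then $(\epsilon/\lambda)^{\theta_d}\ge\frac12(\epsilon/\lambda)^{1/4}$. So for $n\ge4d$, the bound $C\lambda\sqrt n\,(\epsilon/\lambda)^{1/4}$, valid for all matrices under (1.5), is attained up to a fixed power of $\log_2(4\lambda/\epsilon)$.

**4.5. Stopping Rules.** So far we have compared iterates with the same index. One might hope that the smoothed iteration passes through nearly the same points at different times. The following result excludes this, in particular for the Huber function.

**THEOREM 4.6.** *Let $d\ge2$, $n\ge4d$ and $0<\epsilon\le\lambda$. There are $(A,f)\in\mathcal P_d$, with $2d$ rows, and an index $k_*$ such that*
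$$
\inf_{i\ge0}\|u_J^i-u_0^{k_*}\|\ge400^{-d}\lambda\sqrt n\,(\epsilon/\lambda)^{\theta_d}
$$
*for every $J\in\mathcal J_\epsilon$ of the form $J(u)=\sum_jF(u(j))$ with $F'(0)=0$ and $|F'|\le1$. Moreover, $k_*$ is the first index at which $\|Au_0^k-f\|$ falls to a certain tolerance.*

*Proof.* Keep (4.2) and (4.8). Use the matrix $G^{1/2}\oplus G^{1/2}$ and the signal $(\bar u,\bar u')$, extended by (4.1) with $q=\lfloor n/(2d)\rfloor\ge n/(4d)$. This matrix has at most $d$ distinct singular values.

Before the extension, both iterations split into two blocks. Denote the unsmoothed iterates by $(u^i,u'^{\,i})$ and the smoothed ones by $(\tilde u^i,\tilde u'^{\,i})$. By (4.9), it suffices to show that
$$
\|(\tilde u^i,\tilde u'^{\,i})-(u^{k_*},u'^{\,k_*})\|\ge\kappa\eta/8\qquad\text{for all }i.
\tag{4.10}
$$

First let $i\le16^dN_0=16N_0/\kappa$. Apply Lemma 4.1 to the two smoothed blocks. The map $T$ is $1$-Lipschitz in each coordinate, and $\|G^{1/2}e_{d-1}\|^2=\eta^2/2$. Hence
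$$
|\tilde u^i(d-1)-\tilde u'^{\,i}(d-1)|^2
\le\frac{\eta^2}2\|\Delta y^i\|^2
\le\frac{\eta^2i}{\epsilon k_*^2}
\le\frac{\eta^2}{\kappa\epsilon N_0}=\Big(\frac{\kappa\eta}4\Big)^2 .
$$
Comparison with (4.6) at the index $k_*$ proves (4.10).

Now let $i>16^dN_0$. The argument for (4.5) applies to the first smoothed block, with the fixed point $\bar u+F'(\bar u)$, where $F'$ acts coordinatewise. Thus $\tilde u^i$ is nondecreasing in $i$, $0\le\tilde u^i\le\bar u$, and the entries of $\tilde z^i=\tilde u^i+F'(\tilde u^i)$ lie in $[0,2]$. Using (4.3), we get
$$
i\big(\bar u(1)-\tilde u^i(1)\big)
\le\sum_{t<i}\big(\bar u(1)-\tilde u^t(1)\big)
=\langle e_1,G^{-1}\tilde z^i\rangle
=4N_0\langle\bar u,\tilde z^i\rangle\le4dN_0\eta_1 .
$$
Since $16^d\ge8d^2(d+1)$, it follows that
$$
\bar u(1)-\tilde u^i(1)\le\frac{\eta_1}{2d(d+1)}.
$$

On the other hand, (4.4) and (4.5) show that $j\mapsto U^{k_*}(j)$ is a convex sequence. It equals $1$ at $j=0$ and $0$ at $j=d$, so $U^{k_*}(1)\le1-1/d$. Therefore
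$$
\bar u(1)-u^{k_*}(1)\ge\frac{\eta_1}{d(d+1)}.
$$
The first coordinates in (4.10) thus differ by at least $\eta_1/(2d(d+1))\ge\kappa\eta/8$. This proves (4.10).

Finally, Lemma 2.1 shows that the unsmoothed residual is nonincreasing. It decreases strictly from $k_*-1$ to $k_*$, because $u^{k_*}\ne u^{k_*-1}$. The tolerance $\|Au_0^{k_*}-f\|$ therefore stops the iteration exactly at $k_*$. $\square$

We remark that Theorem 4.6 does not depend on unequal column norms or on a cautious step size. Suppose that $n=2dq$ with $q\ge4$ even, and let $1\le h\le2-\rho$. Let $E'w=(w,-w,\dots,w,-w)\in\mathbb R^n$ for $w\in\mathbb R^{2d}$, and let $D'$ be the diagonal matrix with entries $h+G_{11}-(G\oplus G)_{jj}$. Append the rows $q^{-1/2}(D')^{1/2}(E')^T$ to $B$.

These rows vanish on the range of $E$, so neither iteration changes. The new matrix has columns of equal norm and satisfies $BB^T=G\oplus G\oplus D'$. Hence $\delta\|AA^T\|=h$. The entries of $D'$ and the largest eigenvalue of $G$ all lie in $[\frac12,2]$, so the matrix is still $(d,2)$-clustered. With $\rho=0.1$, this covers the value $\delta\|AA^T\|=1.9$ used in the experiments of [3].
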